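# The Price of Estimated Directions in Kernel Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral two-sample tests project the difference of two mean embeddings onto eigenfunctions computed from the pooled Gram matrix. We determine what estimating these directions costs in power. Consider a Gaussian or inverse multiquadric kernel with fixed bandwidth, and a pooled density bounded above and below on any convex body in $\mathbb R^q$. With $N$ observations and $d$ standardized components, the squared separation rate over a Sobolev ball of order $s$ is $\sqrt d/N+d^{-2s/q}+\Gamma_s(d/N)$, up to subpolynomial factors. The last term is an explicit functional of the support. It involves no eigengap, and it is absent when the directions are known. The best $d$ attains the minimax rate if $s>(q+1)/4$ on a smooth body, and if $s>q/2$ on a polytope. Below these thresholds every $d$ loses a power of $N$, which we identify. Ridge regularization has the same rates.

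## 1. Introduction

We determine the power of kernel two-sample tests that retain a growing number of estimated eigen-directions, and we find the best number to retain.

The problem is to test $H_0:P=Q$ from $N$ observations in $\mathbb R^q$. The maximum mean discrepancy (MMD) of Gretton et al. (2012) compares the kernel mean embeddings $\mu_P$ and $\mu_Q$. Cui, Li and Song (2025) expand $\mu_P-\mu_Q$ in the eigenfunctions of the pooled kernel operator and keep the first $d$ estimated components. Their theory holds $d$ fixed. They argue from eigengap bounds that, already for $q=1$, the sample size must be exponential in $d$. They also observe that their test is insensitive to the bandwidth. This leaves two questions: what does estimating the directions cost, and can the choice of $d$ replace the choice of bandwidth?

We answer both for standardized components. Over a Sobolev ball of order $s$, the smallest squared $L^2$ distance that the test detects uniformly is

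$$\frac{\sqrt d}{N}+d^{-2s/q}+\Gamma_s\Big(\frac dN\Big),$$

up to subpolynomial factors (Theorem 3). The first two terms are the usual variance and bias. The third arises because, in a region near the boundary of the support, the estimated directions fit any labels almost exactly. Labels in that region no longer affect the statistic, and $\Gamma_s$ measures the largest signal the region can hold.

Optimizing over $d$ gives the following rates.

| Support | Smoothness | Best $d$ | Squared separation |
|---|---|---|---|
| $C^2$ boundary | $s\ge (q+1)/4$ | $N^{2q/(4s+q)}$ | $N^{-4s/(4s+q)}$ |
| $C^2$ boundary | $1/2\le s\le (q+1)/4$ | $N^{2q/(2q+1)}$ | $N^{-4s/(2q+1)}$ |
| $C^2$ boundary | $s\le 1/2$ | $N^{q/(q+s)}$ | $N^{-2s/(q+s)}$ |
| Polytope | $s\ge q/2$ | $N^{2q/(4s+q)}$ | $N^{-4s/(4s+q)}$ |
| Polytope | $s\le q/2$ | $N^{q/(q+s)}$ | $N^{-2s/(q+s)}$ |

The rate $N^{-4s/(4s+q)}$ is minimax (Ingster, 1987), and the population eigenfunctions attain it for every $s>0$. The slower rates are therefore the price of estimating the directions.

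Standardized spectral tests go back to Harchaoui et al. (2007). Balasubramanian et al. (2021) and Hagrass et al. (2024) prove optimality of regularized tests over classes defined by the kernel operator. Over Sobolev classes, the MMD test is optimal when its bandwidth shrinks (Li and Yuan, 2024; Schrab et al., 2023).

The closest work is Hagrass and Sriperumbudur (2026). They obtain the Sobolev rate at a fixed bandwidth for kernels of finite smoothness. For the Gaussian kernel their analysis still needs a shrinking bandwidth, because the required regularization is too small for their estimated covariance operator. Their test splits the sample and needs no lower bound on the density. Ours uses the whole sample and needs such a bound. Lacroix et al. (2026) calibrate a standardized truncated statistic under eigengap conditions. In regression, Lin and Reimherr (2025) show that fixed Gaussian bandwidths permit optimal estimation, and Green et al. (2023) obtain optimal tests from graph Laplacian eigenvectors. The term $\Gamma_s$ and the thresholds $(q+1)/4$ and $q/2$ appear to be new.

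Our proofs borrow several ideas. The link between smooth kernels and polynomials is well known (Belkin, 2018; Barthelmé and Usevich, 2021). Interior bounds for polynomials controlled on a grid go back to Rakhmanov (2007), and saturated regions are familiar for discrete orthogonal polynomials (Baik et al., 2007). Our geometry is a local version of the metric of Dubiner (1995) and Dai and Prymak (2024). The use of polynomial charts follows Ditzian and Prymak (2016).

Section 2 gives the setting, and Section 3 analyzes the estimated directions. Section 4 contains the main theorem and the selection of $d$. Section 5 discusses the bandwidth, and Section 6 concludes. All proofs are in the Appendix.

## 2. Preliminaries

We work under four assumptions.

**A1. Sampling.** We observe $N$ independent labelled points $z_1,\dots,z_N$. Each comes from $P$ with a fixed probability $p\in(0,1)$ and from $Q$ otherwise. The resulting group sizes are $n$ and $m$.

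**A2. Support.** The distributions have densities $f_P,f_Q$ on a compact convex set $\mathcal Z\subset\mathbb R^q$ with $0$ in its interior. The unknown pooled density $f=pf_P+(1-p)f_Q$ satisfies $f_0\le f\le 1/f_0$ on $\mathcal Z$, for some $f_0>0$.

**A3. Kernel.** We have $k(z,z')=\int e^{\mathrm i\langle\omega,z-z'\rangle}\hat k(\omega)\,d\omega$, where $\hat k$ is even and, for $\nu=1$ or $\nu=2$,

$$\hat k(\omega)\ge c\,e^{-C|\omega|^\nu},\qquad \int e^{c|\omega|^\nu}\hat k(\omega)\,d\omega\le C.$$

The Gaussian kernel has $\nu=2$ and the inverse multiquadric kernel has $\nu=1$, at every fixed bandwidth.

**A4. Truncation Level.** The deterministic level $d$ satisfies $\log^{7q}N\le d\le N/\log^3N$.

Positive constants $c,C$ depend only on fixed parameters. The densities may change with $N$, and "w.h.p." means with probability tending to one. We write $\kappa=d^{1/q}$, let $\mathcal P_j$ be the polynomials of degree at most $j$, and fix a closed cube $\mathcal C$ centred at $0$ in the interior of $\mathcal Z$. For a function $g$, the vector of its sample values is $\boldsymbol g$, with Euclidean norm $|\boldsymbol g|$.

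### 2.1 Sobolev Alternatives

Let $\psi=f_P-f_Q$, and let $\|\cdot\|_2$ be the Lebesgue $L^2(\mathcal Z)$ norm. For $s>0$, define

$$\mathcal F_s(\Delta)=\{(P,Q)\text{ satisfying A2}:\ \|\psi\|_{H^s(\mathcal Z)}\le1,\ \|\psi\|_2^2\ge\Delta\}.$$

Assumption A2 implies $|\psi|\le C$. Conversely, given $f$, every $\psi$ with $\int\psi=0$ and $|\psi|\le f_0$ defines densities $f_P=f+(1-p)\psi$ and $f_Q=f-p\psi$.

### 2.2 Geometry of the Support

Let $\delta(z)$ be the distance from $z$ to $\partial\mathcal Z$. Put $\ell_\xi(z)=1-\langle\xi,z\rangle$, and let $\mathcal Z^\circ=\{\xi:\ell_\xi\ge0\text{ on }\mathcal Z\}$ be the polar body. Define

$$B(z)=\{x:\langle\xi,x\rangle^2\le\ell_\xi(z)\text{ for all }\xi\in\mathcal Z^\circ\},\qquad v(z)=\operatorname{vol}B(z).$$

Informally, polynomials of degree $\kappa$ resolve cells of volume $v(z)/d$ near $z$. Such a cell holds less than one observation on average when $v(z)\ll d/N$. The largest signal that fits in this region is measured by

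$$\Gamma_s(t)=\sup_{r>0}\ \min\Big\{r^{2s},\ \operatorname{vol}\{z\in\mathcal Z: v(z)\le t,\ \delta(z)\ge r\}\Big\}.$$

**Lemma 1.** *The following hold for interior points $z$ and small $t$.*

1. *$c\,\delta(z)^{q/2}\le v(z)\le C\delta(z)^{1/2}$, and $v(z')\le Cv(z)$ whenever $|z'-z|\le\delta(z)/2$.*
2. *$c\,t^{\max(2,4s)}\le\Gamma_s(t)\le Ct^{4s/q}$.*
3. *If $\partial\mathcal Z$ is $C^2$, then $\Gamma_s(t)\asymp t^{\max(2,4s)}$.*
4. *If $\mathcal Z$ is a polytope, then $c\le\Gamma_s(t)/t^{\max(2,4s/q)}\le C\log^{q-1}(1/t)$.*

## 3. Directional Components

### 3.1 Standardized Components

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathcal Z$. The matrix $K=(k(z_a,z_b)/N)$ has eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_N>0$ and Euclidean unit eigenvectors $\hat\phi_i$. The operator $T_N=N^{-1}\sum_a k(z_a,\cdot)\otimes k(z_a,\cdot)$ has the same nonzero eigenvalues, with unit eigenfunctions $\hat e_i$ satisfying $\hat e_i(z_a)=(N\hat\lambda_i)^{1/2}\hat\phi_{i,a}$. The directional components are $\hat d_i=\langle\hat\mu_P-\hat\mu_Q,\hat e_i\rangle_{\mathcal H}$.

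Set $\hat y_a=\sqrt{m/n}$ for points from $P$ and $\hat y_a=-\sqrt{n/m}$ for points from $Q$. For any weights $w_i$,

$$\frac{nm}{N}\sum_i w_i\frac{\hat d_i^2}{\hat\lambda_i}=\hat y^\top\Pi\hat y,\qquad \Pi=\sum_iw_i\hat\phi_i\hat\phi_i^\top .$$

We allow all weights that depend only on the pooled sample and satisfy

$$1\ge w_1\ge\dots\ge w_N\ge0,\qquad w_i\le 2\hat\lambda_i/\hat\lambda_d,\qquad 1-w_i\le\hat\lambda_d/\hat\lambda_i. \tag{1}$$

This includes truncation, $w_i=1\{i\le d\}$, and ridge regularization, $w_i=\hat\lambda_i/(\hat\lambda_i+\hat\lambda_d)$.

The lower bound for $s<q/4$ also requires that nearly tied eigenvalues receive nearly equal weights:

$$w_i-w_{i+1}\le N^2(1-\hat\lambda_{i+1}/\hat\lambda_i),\qquad\text{where } w_{N+1}=\hat\lambda_{N+1}=0. \tag{2}$$

Ridge weights satisfy (2). Truncation satisfies both (1) and (2) if the cut is placed at the first $i\ge d$ with $1-\hat\lambda_{i+1}/\hat\lambda_i\ge N^{-2}$.

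**Remark 1.** Cui, Li and Song do not divide by $\hat\lambda_i$. We do so because unstandardized signals can be exponentially small. By Lemma 4 below, $\|\mu_P-\mu_Q\|_{\mathcal H}\le Ce^{-cj}$ when $\psi\perp\mathcal P_j$, although $\|\psi\|_2$ can then be of order $j^{-s}$.

### 3.2 Analysis of Directional Components when $d$ Diverges

We compare the span of the estimated directions with spaces of polynomials. This avoids any eigengap condition. Put

$$t_+=\frac dN\log^2N,\qquad t_-=\frac dN\log^{-3q}N.$$

**Lemma 2.** *Let A1–A4 hold and fix $M\ge1$. W.h.p., every polynomial $\pi$ of degree at most $M\kappa$ satisfies*

$$\pi(z)^2\le\frac{Cd}{Nv(z)}|\boldsymbol\pi|^2,\qquad \int_{\mathcal C}\pi^2\le\frac CN|\boldsymbol\pi|^2.$$

*The first bound holds at every $z\in\mathcal C$ and at every sample point with $v(z)\ge t_+$.*

**Lemma 3.** *Let A1–A4 hold. There are deterministic degrees $j_-\asymp j_+\asymp\kappa$ such that the orthogonal projections $H_\pm$ of $\mathbb R^N$ onto $\{\boldsymbol\pi:\pi\in\mathcal P_{j_\pm}\}$ satisfy, w.h.p.,*

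$$\|(I-\Pi)H_-\|_{\rm op}\le e^{-c\kappa},\qquad \Pi\preceq2H_++e^{-\kappa}I.$$

*In particular, $\operatorname{Tr}\Pi\le Cd$.*

Let $\Pi_0$ be $\Pi$ with its diagonal set to zero. Then $\|\Pi_0\|_{\rm op}\le1$. The next result identifies the observations whose labels the test can use.

**Theorem 1.** *Let A1–A4 hold and fix $M\ge1$. W.h.p., the following hold for all $a$.*

1. *If $v(z_a)\ge t_+$, then $\Pi_{aa}\le C/\log^2N$.*
2. *If $v(z_a)\le Mt_-$ and $\delta(z_a)\ge1/(M\kappa)$, then column $a$ of $\Pi_0$ has norm at most $N^{-2}$.*

## 4. Test Statistic, Separation Rate, and Selection of $d$

### 4.1 Test Statistic and Its Null Distribution

As in the unbiased MMD, we remove the diagonal terms. Define

$$S_d=\hat y^\top\Pi_0\hat y,\qquad V=2\|\Pi_0\|_F^2.$$

The test rejects when $S_d/\sqrt V$ exceeds the upper $\alpha$ quantile of $\mathcal N(0,1)$.

**Theorem 2.** *Let A1–A4 hold. Then $V/d$ and $d/V$ are $O_p(1)$. Under $H_0$, $S_d/\sqrt V\to\mathcal N(0,1)$ in distribution.*

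### 4.2 Power Analysis under Sobolev Alternatives

Our main result gives matching bounds in terms of

$$\Delta^\pm=\frac{\sqrt d}{N}+d^{-2s/q}+\Gamma_s(t_\pm).$$

**Theorem 3.** *Let A1–A4 hold and let $s>0$.*

1. *If $\Delta_N/\Delta^+\to\infty$, then the power tends to one uniformly over $\mathcal F_s(\Delta_N)$.*
2. *Suppose $s\ge q/4$ and $\Delta_N/\Delta^-\to0$. For every pooled density allowed by A2, there are alternatives in $\mathcal F_s(\Delta_N)$ with that pooled density along which the power tends to $\alpha$.*
3. *For $s<q/4$, the conclusion of part 2 holds if the weights satisfy (2) and $\Delta_N\le N^{-\epsilon}\Delta^-$ for some fixed $\epsilon>0$.*

To attribute the third term to estimation, we record two standard benchmarks. Let $y$ be defined like $\hat y$, with $p$ and $1-p$ in place of $n$ and $m$. Let $\phi_i$ be the orthonormal eigenfunctions of the kernel operator on $L^2(f)$, in decreasing order of eigenvalue.

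**Proposition 1.** *Let A1–A3 hold and let $s>0$.*

1. *If $\Delta_N=o(N^{-4s/(4s+q)})$, then every test of asymptotic level $\alpha$ has worst-case power at most $\alpha+o(1)$ over $\mathcal F_s(\Delta_N)$.*
2. *For any $d\to\infty$, consider the oracle test that rejects when*
$$N^{-1}\sum_{a\ne b}y_ay_b\sum_{i\le d}\phi_i(z_a)\phi_i(z_b)>\sqrt{2d/\alpha}.$$
*It has level $\alpha$, and its power tends to one uniformly over $\mathcal F_s(\Delta_N)$ if $\Delta_N\gg\sqrt d/N+d^{-2s/q}$.*

### 4.3 The Optimal Truncation Dimension

**Corollary 1.** *Let A1–A4 hold, and let (2) hold if $s<q/4$.*

1. *For a $C^2$ body or a polytope, the best separation rate over all $d$ is the one in the table of Section 1, up to a factor $N^{o(1)}$.*
2. *The choice $d\asymp N^{2q/(4s+q)}$ attains the minimax rate, with no logarithmic loss, if $s>q/2$. For a $C^2$ body, $s>(q+1)/4$ suffices.*
3. *No choice of $d$ attains the minimax rate if $s<(q+1)/4$. For a polytope, none attains it if $s<q/2$.*

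### 4.4 A Data-Driven Selection of $d$

Above these thresholds, $d$ can be selected without knowing $s$ and without splitting the sample. Use truncation weights, and let $\mathcal D$ be the set of powers of two allowed by A4.

**Corollary 2.** *For a large enough constant $C_p$ depending only on $p$, reject when*

$$\max_{d\in\mathcal D}S_d/\sqrt d>C_p\sqrt{\log\log N}.$$

*The size tends to zero. In each case of Corollary 1(2), the power tends to one uniformly over $\mathcal F_s(\Delta_N)$ if $\Delta_N\gg(N/\sqrt{\log\log N})^{-4s/(4s+q)}$.*

The iterated logarithm is the usual cost of adaptation in testing (Spokoiny, 1996).

## 5. Robustness to the Kernel and Its Bandwidth

The rates $\Delta^\pm$ do not involve the kernel. Thus all kernels in A3, all fixed bandwidths, and both truncation and ridge weights lead to the same table.

The bandwidth may also be any function of the pooled sample with values in a fixed compact subset of $(0,\infty)$. The median heuristic has this property w.h.p. Theorems 1 and 2 and parts 1 and 2 of Theorem 3 remain valid with the same proofs. Indeed, the kernel enters only through the deterministic Lemma 4, whose constants are uniform over such bandwidths, and the labels are analyzed conditionally on the pooled sample.

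## 6. Conclusion

A kernel test can use polynomially many estimated directions without any eigengap. For smooth enough alternatives, choosing their number makes a fixed Gaussian bandwidth minimax optimal. For rougher alternatives, estimating the directions costs a power of $N$ that is determined by the shape of the support.

The results have limits. The dimension is fixed, and the pooled density is bounded below. The lower bounds concern one deterministic level $d$, so a test that combines many levels might do better below the thresholds. We also assume exact arithmetic, since $\hat\lambda_d$ is exponentially small in $d^{1/q}$.

# Appendix

## A. Main Proofs

Facts F1–F3 and Lemmas 4–6 are in Appendix B.

### A.1 Proof of Lemma 1

The ball of radius $\delta(z)$ about $z$ lies in $\mathcal Z$, so $\ell_\xi(z)\ge|\xi|\delta(z)$ for $\xi\in\mathcal Z^\circ$. Equality holds for a supporting functional at the nearest boundary point, which has $|\xi|\ge c$. The sets $\mathcal Z^\circ$ and $B(z)$ are uniformly bounded. Hence $B(z)$ contains a ball of radius $c\sqrt{\delta(z)}$ and lies in a slab of width $C\sqrt{\delta(z)}$. If $|z'-z|\le\delta(z)/2$, then $\ell_\xi(z')\le\frac32\ell_\xi(z)$. This proves part 1. Part 2 follows from

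$$\{\delta\le ct^2\}\subset\{v\le t\}\subset\{\delta\le Ct^{2/q}\}.$$

If $\partial\mathcal Z$ is $C^2$, a point near the boundary has the form $z=o+(r_0-\delta)e$. Here $|e|=1$, $\delta=\delta(z)$, and the ball of fixed radius $r_0$ about $o$ lies in $\mathcal Z$. With $\xi_\perp$ the part of $\xi$ orthogonal to $e$,

$$\ell_\xi(z)\ge\delta|\xi|+(r_0-\delta)(|\xi|-\langle\xi,e\rangle)\ge c\,(\delta\langle\xi,e\rangle^2+|\xi_\perp|^2).$$

Thus $v(z)\ge c\sqrt\delta$, which gives part 3.

For any body, choose $\xi_1,\dots,\xi_q\in\mathcal Z^\circ$ to maximize the absolute determinant of the vectors $\xi_i/\sqrt{\ell_{\xi_i}(z)}$. By Cramer's rule, every $\xi/\sqrt{\ell_\xi(z)}$ is a combination of these vectors with coefficients in $[-1,1]$. Therefore

$$\{x:\langle\xi_i,x\rangle^2\le\ell_{\xi_i}(z)\text{ for }i\le q\}\subset qB(z). \tag{3}$$

For a polytope, convexity shows that the facet functionals alone define $B(z)$, so (3) also holds with $q$ linearly independent facet functionals. Hence $v(z)\le t$ forces $\prod_i\ell_{\xi_i}(z)\le Ct^2$ for one of finitely many such tuples. This set has volume at most $Ct^2\log^{q-1}(1/t)$. With part 2, this gives the upper bound in part 4.

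Near a vertex $z_0$, the facets through $z_0$ give $v(z)\le C|z-z_0|^{q/2}$. So $\{v\le t\}$ contains a ball whose radius and distance from the boundary are both of order $t^{2/q}$. This gives the lower bound. ∎

### A.2 Proof of Lemma 2

Fix $z$ with $v(z)\ge t_+$, and apply Lemma 5 with $j=\lceil M\kappa\rceil$. Each set in that lemma has pooled probability at least $cv(z)/d$. By Chernoff's bound, all of them contain at least $c'Nv(z)/d$ sample points, except with probability $Cd\,e^{-c\log^2N}$. This gives the first inequality at $z$ for all $\pi$ at once.

Take a union bound over the sample points, conditioning on each in turn. Also take a union bound over a grid of mesh $cj^{-2}$ in $\mathcal C$, where $v\asymp1$. By F1, $\sup_{\mathcal C}|\pi|$ is at most twice the maximum over the grid. This proves the first claim.

For the second, let $R=\operatorname{diam}\mathcal Z$, and let $\mathsf T_l$ be the Chebyshev polynomial of an odd degree $l\asymp\kappa$. Define

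$$F(x)=\prod_{i=1}^q\frac{\mathsf T_l(x_i/R)}{\mathsf T_l'(0)\,x_i/R}. \tag{4}$$

Then $F(0)=1$, and $|F|\le\prod_i\min\{1,R/(l|x_i|)\}$ on $[-R,R]^q$. So $\int_{[-R,R]^q}F^2\le C/d$. Apply the first claim, with a larger $M$, to $\pi\,F(\cdot-z)$ at $z\in\mathcal C$:

$$\pi(z)^2\le\frac{Cd}N\sum_a\pi(z_a)^2F(z_a-z)^2.$$

Integrating over $\mathcal C$ finishes the proof. ∎

### A.3 Proof of Lemma 3

We use the notation of Lemma 4. Let $H_j$ project onto the sample values of $\mathcal P_j$. Since $x^\top Kx=N^{-1}\sup_{\|g\|_{\mathcal H}\le1}(x^\top\boldsymbol g)^2$, Lemma 4(1) gives

$$\|(I-H_j)K(I-H_j)\|_{\rm op}\le e^{-c\Lambda(j)}. \tag{5}$$

For $j=\lceil q\kappa\rceil$, the space $\chi_j\mathcal P_j$ has dimension at least $d$. By Lemmas 2 and 4(2), its elements satisfy $|\boldsymbol g|^2/N\ge e^{-C\Lambda(\kappa)}\|g\|_{\mathcal H}^2$. The min–max principle now yields, w.h.p.,

$$\hat\lambda_d\ge e^{-C\Lambda(\kappa)},\qquad\hat\lambda_i\le e^{-c\Lambda(i^{1/q})}\quad(i\ge d). \tag{6}$$

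Take $j_-=\lfloor c_0\kappa\rfloor$. For $\pi\in\mathcal P_{j_-}$ and $g=\chi_{j_-}\pi$, condition (1) and Lemmas 2 and 4(2) give

$$|(I-\Pi)\boldsymbol g|^2=N\sum_i(1-w_i)^2\hat\lambda_i\langle g,\hat e_i\rangle_{\mathcal H}^2\le N\hat\lambda_d\|g\|^2_{\mathcal H}\le\hat\lambda_d\,e^{C\Lambda(j_-)}|\boldsymbol\pi|^2.$$

Also $|\boldsymbol g-\boldsymbol\pi|\le e^{-j_-}|\boldsymbol\pi|$. The first claim follows from (6) when $c_0$ is small.

Take $j_+=\lceil C_0\kappa\rceil$ with $C_0$ large. Since $\Pi\preceq2K/\hat\lambda_d$, (5) and (6) give $\|\Pi^{1/2}(I-H_+)\|_{\rm op}\le e^{-\kappa}$. Thus $|\Pi^{1/2}x|\le|H_+x|+e^{-\kappa}|x|$, which proves the second claim. ∎

### A.4 Proof of Theorem 1

Part 1 follows from Lemmas 2 and 3, because $(H_+)_{aa}=\sup_{\pi\in\mathcal P_{j_+}}\pi(z_a)^2/|\boldsymbol\pi|^2$.

For part 2, we build a polynomial whose sample values approximate the coordinate vector $1_a$. Put $\eta=\kappa^{-1}\log^3N$. By A4, $\eta^2\le\delta(z_a)/C$ for any fixed $C$ and large $N$. Let $R\ge1$ bound every $\ell_\xi$ on $\mathcal Z$. With $l=\lfloor j_-/(4q)\rfloor$, define

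$$G(x)=\frac{\mathsf T_l\big(1+(\eta^2-x^2)/(4R)\big)^2}{\mathsf T_l\big(1+\eta^2/(4R)\big)^2}.$$

On $|x|\le2\sqrt R$ we have $0\le G\le G(0)=1$, and $G\le e^{-c\log^3N}$ when $|x|\ge\eta$.

Write $\ell_i=\ell_{\xi_i}$ for the functionals in (3) at $z_a$, and set

$$\pi_0(z)=\prod_{i=1}^q\Big[G\big(\sqrt{\ell_i(z)}-\sqrt{\ell_i(z_a)}\big)+G\big(\sqrt{\ell_i(z)}+\sqrt{\ell_i(z_a)}\big)\Big].$$

Each factor is even in $\sqrt{\ell_i(z)}$, so $\pi_0$ is a polynomial of degree at most $j_-/2$. It satisfies $\pi_0(z_a)\ge1$, and $|\pi_0|\le Ce^{-c\log^3N}$ on $\mathcal Z$ outside

$$U_a=\{z:|\sqrt{\ell_i(z)}-\sqrt{\ell_i(z_a)}|<\eta\text{ for all }i\}.$$

We have $\ell_i(z_a)\ge\max\{|\xi_i|\delta(z_a),1-C|\xi_i|\}\ge c\,\delta(z_a)\ge\eta^2$. Hence (3) gives $U_a\subset z_a+3q\eta B(z_a)$, and $\operatorname{vol}U_a\le C\eta^qt_-=C/N$.

By union bounds, w.h.p. each such $U_a$ contains at most $\log N$ other sample points, and all sample points are at least $N^{-3}$ apart. Define

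$$\pi(z)=\frac{\pi_0(z)}{\pi_0(z_a)}\prod_{b\ne a,\ z_b\in U_a}\frac{|z-z_b|^2}{|z_a-z_b|^2}\in\mathcal P_{j_-}.$$

The product is at most $e^{C\log^2N}$ on $\mathcal Z$, so $|\boldsymbol\pi-1_a|\le e^{-c\log^3N}$. Lemma 3 gives $|(I-\Pi)1_a|\le N^{-2}$, which bounds column $a$ of $\Pi_0$. ∎

### A.5 Proof of Theorem 2

First, $V\le2\operatorname{Tr}\Pi\le Cd$ w.h.p. Take $F$ as in (4), with degree at most $j_-$ and $l\asymp\kappa$. For $z_a\in\mathcal C$, apply Lemma 3 to $F(\cdot-z_a)$ and use Theorem 1(1). This gives $\sum_{b\ne a}\Pi_{ab}F(z_b-z_a)\ge1/2$. Summing over these points and applying Cauchy–Schwarz gives, w.h.p.,

$$cN^2\le V\sum_{a\ne b}F(z_b-z_a)^2.$$

The last sum has mean at most $CN^2/d$. Hence $d/V=O_p(1)$.

Given the pooled sample, the $y_a$ are independent and bounded, with means $u(z_a)$, where

$$u=\sqrt{p(1-p)}\,\psi/f.$$

Their variances are $1+O(\sup|\psi|)$. With $\varepsilon=y-\boldsymbol u$, Chebyshev's inequality gives

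$$y^\top\Pi_0y=\varepsilon^\top\Pi_0\varepsilon+\boldsymbol u^\top\Pi_0\boldsymbol u+O_p(|\Pi_0\boldsymbol u|),\qquad\varepsilon^\top\Pi_0\varepsilon=O_p(\sqrt d). \tag{7}$$

Next, $\hat y$ is a scalar $1+o_p(1)$ times $y-\bar y\boldsymbol 1$, where $\bar y=O_p(N^{-1/2})$. Moreover, $|\boldsymbol 1^\top\Pi_0\boldsymbol 1|\le N$ and $\boldsymbol 1^\top\Pi_0y=O_p(\sqrt N(1+|\Pi_0\boldsymbol u|))$. Therefore

$$S_d=(1+o_p(1))\,y^\top\Pi_0y+O_p(1+|\Pi_0\boldsymbol u|). \tag{8}$$

Apply F3 conditionally on the pooled sample. It follows that $S_d/\sqrt V\to\mathcal N(0,1)$ whenever

$$\sup|\psi|\to0,\qquad|\boldsymbol u^\top\Pi_0\boldsymbol u|+|\Pi_0\boldsymbol u|=o_p(\sqrt d). \tag{9}$$

This includes $H_0$. ∎

### A.6 Proof of Theorem 3

**Proof of (1).** Take any sequence of alternatives with $E=\|\psi\|_2^2\gg\Delta^+$. Then $NE\to\infty$. Since $\psi$ is bounded, Chebyshev's inequality shows that $\boldsymbol u^\top\boldsymbol\psi$, $|\boldsymbol u|^2$ and $|\boldsymbol\psi|^2$ all lie in $[cNE,CNE]$ w.h.p.

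By F2, some $\pi\in\mathcal P_{j_-}$ satisfies $\|\psi-\pi\|_2^2\le C\kappa^{-2s}=o(E)$. Hence $|\boldsymbol\psi-\boldsymbol\pi|^2=o_p(NE)$. Cauchy–Schwarz and Lemma 3 give, w.h.p.,

$$\boldsymbol u^\top\Pi\boldsymbol u\ge(\boldsymbol u^\top\Pi\boldsymbol\pi)^2/|\boldsymbol\pi|^2\ge cNE. \tag{10}$$

To control the diagonal, we show that for $M\ge1$ and $Mr\le1$,

$$\int_{\delta<r}\psi^2\le CE/M+C(Mr)^{2s}. \tag{11}$$

Extend $\psi$ by F2, and split the extension at frequency $1/(Mr)$. The high-frequency part has squared norm at most $C(Mr)^{2s}$. The low-frequency part satisfies $\psi_1=\psi_1*\Theta$, where $\Theta$ is a fixed Schwartz kernel rescaled to width $Mr$. Thus $|\psi_1|^2\le C|\psi_1|^2*|\Theta|$. The layer $\{\delta<r\}$ occupies at most a fraction $C/M$ of any cube of side $Mr$. Integrating over the layer proves (11).

Choose $r$ with $r^{2s}=2\Gamma_s(t_+)$. By the definition of $\Gamma_s$, the set $\{v\le t_+,\ \delta\ge r\}$ has volume at most $\Gamma_s(t_+)=o(E)$. Letting $M\to\infty$ slowly in (11) gives $\int_{v\le t_+}\psi^2=o(E)$. Theorem 1(1) and Markov's inequality then give $\sum_a\Pi_{aa}u(z_a)^2=o_p(NE)$.

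Combining this with (7), (8), (10) and $|\Pi_0\boldsymbol u|\le|\boldsymbol u|$, we obtain

$$S_d\ge cNE\quad\text{w.h.p.} \tag{12}$$

Since $NE\gg\sqrt d$, the test rejects w.h.p.

**Proof of (2).** Passing to subsequences, assume that the same term of $\Delta^-$ is always the largest. In each case we construct $\psi$ with $\int\psi=0$, $\|\psi\|_2^2=\Delta_N$ and $\|\psi\|_{H^s}\to0$, and we verify (9).

*The first term is largest.* Take a multiple of a fixed smooth function supported in $\mathcal C$ with integral zero. Then $|\boldsymbol u|^2=O_p(N\Delta_N)=o_p(\sqrt d)$, and (9) holds.

*The third term is largest.* Choose $r$ such that both $r^{2s}$ and the volume of $W=\{v\le t_-,\ \delta\ge r\}$ are at least $\Gamma_s(t_-)/2$. Then $r\ge c/\kappa$. Let $x_1,\dots,x_L$ be a maximal $r$-separated subset of $W$, so that $Lr^q\ge c\,\Gamma_s(t_-)$. Fix a nonzero smooth $\varphi$ with integral zero, supported in the open ball of radius $1/2$. Set

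$$\psi(z)=A\sum_{l=1}^L\varphi\big((z-x_l)/r\big).$$

The normalization gives $A^2\asymp\Delta_N/(Lr^q)\to0$, and F2 gives $\|\psi\|^2_{H^s}\le C\Delta_Nr^{-2s}\to0$. By Lemma 1(1), Theorem 1(2) applies to every sample point in the support of $\psi$. Hence $|\Pi_0\boldsymbol u|\le1/N$ w.h.p., and (9) holds.

Neither of these cases uses $s\ge q/4$.

*The second term is largest.* Tile $\mathcal C$ by $L\asymp d$ equal cubes, with $L\ge2\dim\mathcal P_{j_+}$. Place a rescaled copy $\varphi_l$ of a fixed smooth bump in each cube. The vectors $(c_l)\in[-1,1]^L$ with $\sum_lc_l\varphi_l\perp\mathcal P_{j_+}$ form a polytope. Any of its extreme points has at least $L/2$ coordinates equal to $\pm1$.

Let $\psi$ be the corresponding function, scaled so that $\|\psi\|_2^2=\Delta_N$. Then $\sup\psi^2\le C\Delta_N$ and $\|\psi\|_{H^s}^2\le C\Delta_N\kappa^{2s}\to0$.

Let $(\pi_i)$ be an orthonormal basis of $\mathcal P_{j_+}$ in $L^2(\mathcal C)$. Each $\boldsymbol u^\top\boldsymbol\pi_i$ has mean zero and variance at most $CN\Delta_N$. By Lemma 2, w.h.p.,

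$$|H_+\boldsymbol u|^2\le\frac CN\sum_i(\boldsymbol u^\top\boldsymbol\pi_i)^2=O_p(d\Delta_N).$$

By Lemma 3, both $\boldsymbol u^\top\Pi\boldsymbol u$ and $\sum_a\Pi_{aa}u(z_a)^2$ are therefore $O_p(d\Delta_N)$. Since $\Pi^2\preceq\Pi$,

$$|\Pi_0\boldsymbol u|^2\le2\boldsymbol u^\top\Pi\boldsymbol u+2\sum_a\Pi_{aa}u(z_a)^2. \tag{13}$$

Finally, $d\Delta_N=o(d^{1-2s/q})=o(\sqrt d)$ because $s\ge q/4$. This proves (9).

**Proof of (3).** Only the case in which the second term is largest remains. Lemma 1(2) then gives $d\le N^{1-c}$. Fix $\beta\in(0,1)$ with $2s\beta<\epsilon$ and $d\le N^{1-(q+2)\beta}$. Fix an integer $j\ge33/\beta$, and take $J$ from Lemma 6 with $c_1=f_0^2/2$.

Tile $\mathcal C/2$ by cubes of side $r\asymp N^{-\beta}/\kappa$. Choose a nonzero smooth $\varphi$ supported in the open unit cube, with $|\varphi|\le f_0/2$ and vanishing moments up to degree $jJ$. Let $\psi_0$ be the sum of its rescaled copies, one in each cube. Then $\|\psi_0\|_2\asymp1$ and $\|\psi_0\|_{H^s}\le Cr^{-s}$. We will prove that, under the alternative $\psi_0$,

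$$y^\top\Pi_0y=O_p(\sqrt d\log N). \tag{14}$$

*Step 1: coupling with a null sample.* Since $\psi_0$ integrates to zero on each cube, the pair (label, cube) has the same law as under the null with density $f$. Construct a null sample $(z_a',y_a)$ with the same labels, the same cubes, and the same points outside $\mathcal C/2$.

W.h.p., each cube contains at least $N^\beta$ points with each label. Within each cube and label, couple the rescaled positions by Lemma 6. There are at most $N$ such groups, so all the couplings succeed w.h.p.

Let $\pi$ have degree $O(\kappa)$, and expand it to order $j$ on each cube in rescaled coordinates. By F1, the coefficients are at most $C\sup_{\mathcal C}|\pi|$, and the remainder is at most $CN^{-\beta j}\sup_{\mathcal C}|\pi|$. Summing over the points with either label gives

$$\Big|\sum_a\big(\pi(z_a)-\pi(z'_a)\big)\Big|\le CN^{1-\beta j}\sup_{\mathcal C}|\pi|. \tag{15}$$

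Put $\tau=e^{-\kappa}\hat\lambda_d$, $D=(T_N+\tau I)^{1/2}$ and $\Phi(z)=D^{-1}k(z,\cdot)$. Suppose $\|Dg\|_{\mathcal H}\le1$. By (6) and Lemma 4(1), $g$ is uniformly within $e^{-\kappa}$ of a polynomial of degree $O(\kappa)$. By Lemma 2, this polynomial is at most $\sqrt N$ on $\mathcal C$.

Apply (15) to these polynomials and their pairwise products. When each $z_a$ is replaced by $z'_a$, with $\Phi$ unchanged, each of

$$\sum_a\Phi(z_a)\otimes\Phi(z_a),\qquad h=\sum_ay_a\Phi(z_a),\qquad\Sigma=\sum_ay_a^2\,\Phi(z_a)\otimes\Phi(z_a)$$

changes by at most $N^{-30}$ in norm. In particular, $T_N'=T_N+D\mathcal ED$ with $\|\mathcal E\|_{\rm op}\le N^{-30}$.

*Step 2: stability at a relative gap.* Let $\Pi^{(i)}=\sum_{l\le i}\hat\phi_l\hat\phi_l^\top$. Let $\mathcal I$ be the set of $i$ with $\hat\lambda_i\ge\tau$ and $\hat\lambda_{i+1}\le(1-N^{-5})\hat\lambda_i$. By (6), every $i\in\mathcal I$ is at most $Cd$. For such $i$,

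$$y^\top\Pi^{(i)}_0y=\frac{\langle h,Ah\rangle_{\mathcal H}-\operatorname{Tr}(A\Sigma)}N,\qquad A=\frac1{2\pi\mathrm i}\oint R_\zeta\,\frac{d\zeta}\zeta,\qquad R_\zeta=D(\zeta-T_N)^{-1}D.$$

The contour is the boundary of the rectangle $[(1-N^{-5}/2)\hat\lambda_i,\ k(0,0)+1]\times[-1,1]$. On it $\|R_\zeta\|_{\rm op}\le CN^5$, and $\oint|d\zeta/\zeta|\le C\Lambda(\kappa)\le CN$.

Replacing $T_N$ by $T_N+xD\mathcal ED$, for $0\le x\le1$, replaces $R_\zeta$ by $(I-xR_\zeta\mathcal E)^{-1}R_\zeta$. So no eigenvalue crosses the contour, and at $x=1$ it encloses the top $i$ eigenvalues of $T_N'$. The operator $A$ changes by at most $CN^{-19}$.

We have $\|A\|_{\rm op}\le2$ and $\|h\|_{\mathcal H}+\|\Sigma\|_{\rm op}\le CN$, and $\Sigma$ has rank at most $N$. Hence $y^\top\Pi_0^{(i)}y$ differs from its null-sample version by $o(1)$, uniformly over $i\in\mathcal I$. In the null sample, $y$ is independent of the positions. By F3 and a union bound over $i\le Cd$,

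$$\max_{i\in\mathcal I}|y^\top\Pi_0^{(i)}y|=O_p(\sqrt d\log N).$$

Now write $\Pi=\sum_i(w_i-w_{i+1})\Pi^{(i)}$. The coefficients are nonnegative and sum to at most one. By (1) and (2), those outside $\mathcal I$ sum to at most $2e^{-\kappa}+N^{-2}$. Since every $|y^\top\Pi_0^{(i)}y|$ is at most $CN$, (14) follows.

*Step 3: rescaling.* For $\psi_0$, inequality (13) gives $|\Pi_0\boldsymbol u|^2\le2|\boldsymbol u^\top\Pi_0\boldsymbol u|+Cd$. Together with (7) and (14), this yields

$$\boldsymbol u^\top\Pi_0\boldsymbol u=O_p(\sqrt d\log N),\qquad|\Pi_0\boldsymbol u|=O_p(\sqrt d).$$

These are statements about the pooled sample, whose law does not depend on $\psi$. Take $\psi=\sqrt{\Delta_N}\,\psi_0/\|\psi_0\|_2$. The two quantities are multiplied by $O(\Delta_N)$ and $O(\sqrt{\Delta_N})$, so (9) holds. Also $\|\psi\|^2_{H^s}\le CN^{2s\beta-\epsilon}\to0$. ∎

### A.7 Proof of Proposition 1

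Part 1 is Ingster's argument. Tile $\mathcal C$ by cubes of side $r\asymp N^{-2/(4s+q)}$. Place in each a bump with integral zero, amplitude $A\asymp\sqrt{\Delta_N}=o(r^s)$, and an independent random sign. The likelihood ratio is $\prod_a(1+y_au(z_a))$. With $u,u'$ generated by independent signs, its average over the signs has null second moment

$$\mathbb E\Big(1+\int uu'f\Big)^N\le\exp(CN^2A^4r^q)\to1.$$

So the mixture converges to the null in total variation.

For part 2, let $P_d$ project onto $\phi_1,\dots,\phi_d$ in $L^2(f)$. The statistic has mean $(N-1)\|P_du\|^2_{L^2(f)}$. Its variance is at most $2d$ under $H_0$ and at most $C(d+N\|P_du\|_{L^2(f)}^2)$ in general.

As in Section A.3, Lemma 4 gives $\|(I-P_d)\pi\|_{L^2(f)}\le e^{-c\kappa}\|\pi\|_2$ for $\pi\in\mathcal P_{j_-}$. Pairing $u$ with a polynomial approximation of $\psi$, as in (10), gives $\|P_du\|_{L^2(f)}\ge c\|\psi\|_2$. Chebyshev's inequality completes the proof. ∎

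### A.8 Proofs of Corollaries 1 and 2

Suppose $\Gamma_s(t)=t^{\gamma+o(1)}$ and $d=N^\theta$. Then $\Delta^\pm=N^{-e+o(1)}$, where

$$e=\min\{1-\theta/2,\ 2s\theta/q,\ \gamma(1-\theta)\}.$$

The maximum is $e=2s\theta/q$, attained at $\theta=\min\{2q/(4s+q),\ \gamma q/(\gamma q+2s)\}$. Theorem 3 and parts 3 and 4 of Lemma 1 give the table. Part 2 of that lemma gives the claims for arbitrary bodies. Under the strict inequalities in Corollary 1(2), $\Gamma_s(t_+)$ is smaller than the other two terms by a power of $N$, so no logarithm remains.

For Corollary 2, we have $|\mathcal D|\le2\log N$ and $\|\Pi_0\|_F^2\le d$. Under $H_0$, F3 and a union bound give $\max_{\mathcal D}|y^\top\Pi_0y|/\sqrt d\le\frac12C_p\sqrt{\log\log N}$ w.h.p. The remainders in (8) are $O_p(\sqrt{\log N})$ uniformly over $\mathcal D$, which is negligible by A4. For the power, apply (12) with $d\in\mathcal D$ of order $(N/\sqrt{\log\log N})^{2q/(4s+q)}$. ∎

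## B. Additional Technical Results

### B.1 Standard Facts

**F1 (Bernstein and Markov).** A trigonometric polynomial $G$ of degree at most $j$ in each variable satisfies $\|\partial_i^lG\|_\infty\le j^l\|G\|_\infty$. For $\pi\in\mathcal P_j$ and each multi-index $\iota$,

$$\sup_{\mathcal C}|\nabla\pi|\le Cj^2\sup_{\mathcal C}|\pi|,\qquad\sup_{\mathcal C/2}|\partial^\iota\pi|\le C_\iota j^{|\iota|}\sup_{\mathcal C}|\pi|.$$

**F2 (Sobolev spaces).** One extension operator from $\mathcal Z$ to $\mathbb R^q$ is bounded in both $L^2$ and $H^s$ (Stein, 1970, and interpolation). Also $\inf_{\pi\in\mathcal P_j}\|\psi-\pi\|_2\le Cj^{-s}\|\psi\|_{H^s}$ (Canuto and Quarteroni, 1982). A sum of $L$ disjoint copies of a smooth bump at scale $r\le C$, with coefficients in $[-1,1]$, has squared $H^s$ norm at most $CLr^{q-2s}$. This is immediate for integer $s$ and follows by interpolation otherwise.

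**F3 (Quadratic forms).** Let $\varepsilon$ have independent, centred, uniformly bounded coordinates. Let $A$ be symmetric with zero diagonal and $\|A\|_{\rm op}\le1$. Then

$$\mathbb P(|\varepsilon^\top A\varepsilon|>x)\le2\exp\big(-c\min\{x^2/\|A\|_F^2,\ x\}\big)$$

(Rudelson and Vershynin, 2013). If $\|A\|_F\to\infty$ and the variances tend to one uniformly, then $\varepsilon^\top A\varepsilon/(\sqrt2\|A\|_F)\to\mathcal N(0,1)$ (de Jong, 1987).

### B.2 Kernels and Polynomials

Let $\Lambda(j)=j$ if $\nu=1$, and $\Lambda(j)=j\log j$ if $\nu=2$.

**Lemma 4.** *Under A3, the following hold for large $j$.*

1. *Every $g\in\mathcal H$ is within $e^{-c\Lambda(j)}\|g\|_{\mathcal H}$ of an element of $\mathcal P_j$, uniformly on $\mathcal Z$.*
2. *There is a function $\chi_j$ with $|\chi_j-1|\le e^{-j}$ on $\mathcal Z$ such that $\|\chi_j\pi\|_{\mathcal H}\le e^{C\Lambda(j)}\|\pi\|_{L^2(\mathcal C)}$ for all $\pi\in\mathcal P_j$.*

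*Proof.* The elements of $\mathcal H$ are the restrictions of functions $g(z)=\int e^{\mathrm i\langle\omega,z\rangle}\hat g(\omega)d\omega$, and $\|g\|^2_{\mathcal H}$ is the least value of $\int|\hat g|^2/\hat k$. For $\|g\|_{\mathcal H}\le1$, Cauchy–Schwarz gives a holomorphic extension with $|g(z)|^2\le\int e^{2|\omega||\operatorname{Im}z|}\hat k$. This is bounded on a fixed tube if $\nu=1$, and is at most $Ce^{C|\operatorname{Im}z|^2}$ if $\nu=2$.

Expand $g$ in a tensor Chebyshev series on a cube containing $\mathcal Z$. Cauchy's estimate on Bernstein ellipses, with parameter $1+c$ or $\sqrt j$ respectively, bounds the tail of the series and proves part 1.

For part 2, let $t=j$ if $\nu=1$, and let $t$ be a small constant if $\nu=2$. The kernel $e^{-t|z-z'|^2}$ has spectral density at most $Ce^{-|\omega|^2/(4t)}\le e^{Cj}\hat k(\omega)$. In its space, $e^{-t|z|^2}z^\iota$ has squared norm $\iota!/(2t)^{|\iota|}$ (Steinwart et al., 2006). Hence this function has $\mathcal H$ norm at most $e^{C\Lambda(j)}$ when $|\iota|=O(j)$. Take

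$$\chi_j(z)=e^{-t|z|^2}\sum_{l\le C_1j}(t|z|^2)^l/l!.$$

A Poisson tail bound gives $|\chi_j-1|\le e^{-j}$ for large $C_1$. The absolute monomial coefficients of $e^{t|z|^2}\chi_j\pi$ sum to at most $e^{Cj}\|\pi\|_{L^2(\mathcal C)}$. The triangle inequality proves part 2. ∎

### B.3 Polynomials on a Convex Body

**Lemma 5.** *For every interior point $z$ and every $j\ge1$, there is a family of at most $Cj^q$ compact subsets of $\mathcal Z$, each of volume at least $cv(z)j^{-q}$, with the following property. Every $\pi\in\mathcal P_j$ satisfies $|\pi|\ge|\pi(z)|/2$ throughout one of these sets.*

*Proof.* We write the polynomial as $g$, so that $\pi$ can denote the usual constant.

*A chart at $z$.* By John's theorem, some matrix $A$ with $|\det A|\ge cv(z)$ maps the unit ball into $B(z)$. Rotating its domain, assume $2A^{-1}z=(a,0,\dots,0)$ with $a\ge0$. Put $\Psi(x)=(1-|x|^2)z+Ax$. For $|x|\le1/2$ and $\xi\in\mathcal Z^\circ$,

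$$\ell_\xi(\Psi(x))\ge\tfrac34\ell_\xi(z)+|x|^2-|x|\sqrt{\ell_\xi(z)}\ge0.$$

So $\Psi(x)\in\mathcal Z$. The Jacobian of $\Psi$ is $(1-ax_1)\det A$. The map is at most two-to-one, because $\Psi(x)$ determines $x_2,\dots,x_q$ and an equation of degree one or two for $x_1$.

Let $\varrho_0=1/(2\sqrt q)$. If $a\varrho_0\le1$, set $b=1$ and $\varrho=\varrho_0$. Otherwise, let $b$ be the largest positive integer with $a\varrho_0\sin(\pi/(2b))\ge1$, and define $\varrho$ by $a\varrho\sin(\pi/(2b))=1$. In both cases $\varrho\in[\varrho_0/2,\varrho_0]$.

On the torus, define $\Upsilon(\vartheta)=\Psi(\varrho\sin\vartheta_1,\dots,\varrho\sin\vartheta_q)$. This map is at most $2^{q+1}$-to-one, and

$$|\det\Upsilon'(\vartheta)|\ge cv(z)\,|1-a\varrho\sin\vartheta_1|\prod_i|\cos\vartheta_i|. \tag{16}$$

*Keeping the maximum away from the zeros of (16).* For nonzero $g\in\mathcal P_j$, consider

$$G(\vartheta)=g(\Upsilon(\vartheta))\,\cos^{\lfloor j/b\rfloor}(b\vartheta_1)\prod_i\cos^j\vartheta_i.$$

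It has degree at most $4j$ in each variable. Also $G(0)=g(z)$ and $|G|\le|g\circ\Upsilon|$. Let $\vartheta^*$ maximize $|G|$.

If $G$ vanishes to order $l$ on a hyperplane $\vartheta_i=x$, then Taylor's formula and F1 give $1\le(4j|\vartheta_i^*-x|)^l/l!$. Hence $|\vartheta^*_i-x|\ge l/(4ej)$. So every $\vartheta_i^*$ is at least $1/(4e)$ from the zeros of the cosine. If $b\le j$, then $\vartheta_1^*$ is also at least $1/(8eb)$ from the set $X=\{\pi/(2b),\ \pi-\pi/(2b)\}$.

*The family of sets.* Tile the torus by equal cubes of side between $1/(200qj)$ and $1/(100qj)$. Let $U$ be a cube containing $\vartheta^*$. By F1, $|g\circ\Upsilon|\ge\|G\|_\infty/2\ge|g(z)|/2$ on $U$. Each $|\cos\vartheta_i|$ is at least $c$ on $U$.

We claim that $|1-a\varrho\sin\vartheta_1|\ge c$ on at least half of $U$. If $b=1$, it is at least $1-|\sin\vartheta_1|\ge c$. If $b\ge2$, it is at least $cb\operatorname{dist}(\vartheta_1,X)$. This distance is at least $c/b$ on all of $U$ when $b\le j$, and at least $c/j$ on half of $U$ when $b>j$. This proves the claim.

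The area formula and (16) now give $\operatorname{vol}\Upsilon(U)\ge cv(z)j^{-q}$. The images $\Upsilon(U)$ that satisfy this volume bound form the required family. ∎

### B.4 Coupling of Power Sums

**Lemma 6.** *Given $j\ge1$, $\beta>0$ and $c_1>0$, there is an integer $J$ such that the following holds for large $N$. Suppose two densities on $[0,1]^q$ are at least $c_1$ and have equal moments up to degree $jJ$. If $N^\beta\le L\le N$, then i.i.d. samples of size $L$ from them can be coupled so that, with probability at least $1-N^{-2}$, their power sums $\sum_ax_a^\iota$ differ by at most $N^{-j}$ for all $|\iota|\le j$.*

*Proof.* Let $Y=(x^\iota)_{1\le|\iota|\le j}\in[0,1]^D$. Under the uniform law, $Y$ has nonsingular covariance, and $\langle\theta,Y\rangle$ has no atoms for $\theta\ne0$. Its characteristic function tends to zero at infinity by van der Corput's lemma. The modulus of this function is therefore at most $1-c\min(|\theta|^2,1)$.

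Both given laws contain the uniform law as a mixture component of weight $c_1$. So the corresponding characteristic functions $\Xi_1,\Xi_2$ satisfy the same bound with a smaller $c$. Equality of moments gives $|\Xi_1-\Xi_2|\le C|\theta|^J$. Hence

$$|\Xi_1^L-\Xi_2^L|\le CL^{1-J/2}\ \text{ for }|\theta|\le1,\qquad|\Xi_1^L-\Xi_2^L|\le2e^{-cL}\ \text{ for }|\theta|>1.$$

Add independent $\mathcal N(0,N^{-2j-2}I)$ noise to each vector of power sums. By Fourier inversion, the resulting densities differ by at most $CL^{1-J/2}+CN^{(j+1)D}e^{-cL}$. Both put mass at most $e^{-N}$ outside $[-1,L+1]^D$. For large $J$, their total variation distance is therefore at most $N^{-3}$.

Couple the noisy sums maximally, and extend the coupling to the samples through their conditional laws. The probability that some noise coordinate exceeds $N^{-j}/2$ in absolute value is at most $Ce^{-N^2/8}$. This proves the lemma. ∎
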